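# The Limits of Voluntary Adoption in Technology Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the technology diffusion model of Goldberg and Liu, a node of a connected $n$-node graph upgrades once doing so would place it in a large enough connected component of upgraded nodes. A planner seeds some nodes so that all the others follow. Known approximation guarantees bound the number of seeds, and say nothing when most nodes must be seeded. We determine what can be guaranteed in this regime by counting *volunteers*, the nodes that upgrade without being seeded. Goldberg and Liu related this count to vehicle routing with time windows, and left the connection open.

We prove that the maximum number of volunteers is NP-hard to approximate within $n^{1/3-\epsilon}$, even with two threshold values and diameter three. We match this with a deterministic polynomial-time $O(n^{1/3})$-approximation. More precisely, if a $\beta$ fraction of the nodes can volunteer, our algorithm obtains an $\Omega(\beta^{3/2})$ fraction. Unless P = NP, this is optimal up to a factor $O(\log^3(1/\beta))$ for every small constant $\beta$, and up to a factor $n^\epsilon$ when $\beta=n^{-b}$ for a constant $0<b\le 2/3$. The same bounds hold for connected activation sequences, that is, for Goldberg and Liu's spanning tree problem with time windows $[\theta(u),n]$.

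**Keywords.** Hardness of approximation, diffusion processes, time windows, spanning trees.

## 1 Introduction

Many protocol upgrades help a network only when it can reach other upgraded networks along upgraded paths. A regulator who wants universal deployment must pay some networks to upgrade and rely on the rest to follow. Goldberg and Liu [6] formalized this task. They approximated the number of paid nodes within $O(r\ell\log n)$, where $n$ is the number of nodes, $r$ is the diameter and $\ell$ is the number of distinct thresholds.

When the technology is unattractive, even the best plan pays more than half of the nodes. Paying everyone is then a 2-approximation, so a guarantee of this form gives no guidance. The useful question is how much of the possible saving an efficient algorithm can recover. We answer it with nearly matching lower and upper bounds.

**Model.** We are given a connected graph $G(V,E)$ with $n\ge2$ nodes and thresholds $\theta:V\to\{2,\dots,n\}$. The nodes of a *seedset* $S$ start out active. An inactive node $u$ activates if its component, in the subgraph induced by $u$ and the active nodes, has at least $\theta(u)$ nodes. Active nodes stay active, so we may assume that activations happen one at a time. The seedset is *feasible* if every node eventually activates. We then call the nodes outside $S$ *volunteers*.

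> *Given $G$ and $\theta$, find a feasible seedset that leaves as many volunteers as possible.*

We write $\mathrm{vol}$ for the optimum. Thus $\mathrm{vol}=n-\mathrm{opt}$, where $\mathrm{opt}$ is the size of the smallest feasible seedset.

We also study the version encoded by the integer program of [6]. A *connected activation sequence* is a bijection $T:V\to\{1,\dots,n\}$ in which every prefix induces a connected subgraph. Its volunteers are the nodes with $T(u)\in[\theta(u),n]$, and $\mathrm{vol}_c$ is their maximum number. Seeding all the other nodes is feasible, and the last node is always a volunteer. Hence $1\le \mathrm{vol}_c\le\mathrm{vol}$.

### 1.1 Our results

Our lower bounds apply to both versions at once.

**Theorem 1.1 (Main result).** *The following hold even for instances with diameter at most 3 and at most two threshold values.*

1. *For all constants $\gamma\in[1/3,1)$ and $\epsilon>0$, it is NP-hard to distinguish $\mathrm{vol}_c\ge n^{\gamma}$ from $\mathrm{vol}\le n^{(3\gamma-1)/2+\epsilon}$.*
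2. *There is an absolute constant $C$ such that, for every sufficiently small constant $\beta>0$, it is NP-hard to distinguish $\mathrm{vol}_c\ge\beta n$ from $\mathrm{vol}\le C\beta^{3/2}\log^3(1/\beta)\cdot n$.*

Most of our technical work goes into showing that no harder instances exist, whatever the diameter and the thresholds.

**Theorem 1.2 (Matching algorithm).** *For each of the two versions, there is a deterministic polynomial-time algorithm that returns a solution with $\Omega(m^{3/2}/\sqrt n)$ volunteers, and at least one, on every instance with optimum $m$.*

The ratio of this algorithm is $O(\min\{m,\sqrt{n/m}\})$. Together with the case $\gamma=1/3$ of Theorem 1.1, this gives:

**Corollary 1.3.** *Both $\mathrm{vol}$ and $\mathrm{vol}_c$ can be approximated within $O(n^{1/3})$ in polynomial time. For every $\epsilon>0$, approximating either within $n^{1/3-\epsilon}$ is NP-hard.*

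**Relationship to seedset minimization.** Goldberg and Liu complemented their algorithm with logarithmic hardness. Könemann, Sadeghian and Sanità [12] improved the ratio to $O(\min\{r,\ell\}\log n)$. Esfandiari et al. [4] proved NP-hardness and an $O(\log\ell)$ ratio on spiders. We know of no earlier approximation bounds for the number of volunteers.

Our theorems say how far guarantees on the seedset can be pushed when the optimum is large. If $\mathrm{opt}\le(1-\beta)n$, we can find a seedset of size $(1-\Omega(\beta^{3/2}))n$, and the exponent $3/2$ cannot be lowered unless P = NP. Under the same assumption, the number of volunteers admits no ratio of the form $f(r,\ell)\cdot\mathrm{polylog}\,n$.

**Relationship to vehicle routing.** Goldberg and Liu [6, Section 2] noted that a connected activation sequence resembles a tour with time windows, with a spanning tree in place of the tour. They asked for a better understanding of this connection. For tours, the number of nodes visited on time can be approximated within $O(\log^2 n)$ [1]. Corollary 1.3 shows that the tree problem is polynomially harder. The reason is that a sequence cannot wait: postponing a set of nodes also postpones everything that the set cuts off. Our lower bound carries over to arbitrary windows, but our algorithm covers only the windows $[\theta(u),n]$ of [6].

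**Techniques and their sources.** Our hard graphs have the shape of the set cover instances in [6], with different thresholds. The closest hardness result we know is Jansen's $n^{1/2-\epsilon}$ bound for spanning trees of maximum leaf weight [10], which also starts from independent sets. For constant $\beta$ we sparsify the conflict graph of Feige et al. [5] with expanders, following Trevisan [15].

The algorithm reads the activation order backwards, as in [4]. It uses two classical facts: many nodes of degree at least three force a spanning tree with many leaves (see [11]), and a 3-edge-connected graph has three spanning trees with no edge common to all three [9]. Repeating a greedy procedure on disjoint sets is familiar from submodular maximization [7]. The main new step is an exchange lemma (Lemma 4.5). It bounds the damage done by a sequence of greedy choices by a sum of fixed charges on the chosen nodes.

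**Organization.** Section 2 proves the lower bounds. Section 3 reduces Theorem 1.2 to a pruning problem with a single deadline, which we solve in Section 4. Two graph-theoretic lemmas are proved in Appendices A and B.

## 2 Lower bounds

Both parts of Theorem 1.1 use the same reduction.

### 2.1 From independent sets to volunteers

**The reduction.** Let $F$ be a loopless multigraph, let $k\ge1$, and let $n\ge 1+|V(F)|+|E(F)|+k$. We build an $n$-node instance as follows.

- The vertices of $F$ and one extra node $\rho$ form a clique.
- Each edge of $F$ becomes an *edge node* adjacent to its two endpoints.
- The remaining nodes, of which there are at least $k$, are leaves attached to $\rho$.
- The vertices of $F$ have threshold $n-k+1$. All other nodes have threshold $n$.

Every node is in the clique or adjacent to it, so the diameter is at most 3.

**Lemma 2.1.** *If $F$ has an independent set of size $k$, then $\mathrm{vol}_c\ge k$. If every set of $s$ vertices of $F$ spans at least $k$ edges, then $\mathrm{vol}\le s+1$.*

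*Proof.* Deleting an independent set of $F$ leaves $G$ connected. We can therefore activate its $k$ nodes last, and all of them are volunteers.

For the second claim, fix a feasible seedset and consider the first volunteer to activate. Its component has at least $n-k+1\ge2$ nodes. The complement $X$ of this component has fewer than $k$ nodes and contains all the other volunteers.

We have $\rho\notin X$, since otherwise $X$ would contain all the leaves. As $G-X$ is connected, an edge node with both endpoints in $X$ is itself in $X$. So the vertices of $F$ in $X$ span fewer than $k$ edges, and there are at most $s-1$ of them. Finally, at most one volunteer has threshold $n$, since such a volunteer must activate last. The total is at most $1+(s-1)+1$. ∎

### 2.2 Polynomially many volunteers

We use the theorem of Håstad [8], as derandomized by Zuckerman [17]. For every $\delta>0$, it is NP-hard to distinguish $N$-vertex graphs with independence number at least $N^{1-\delta}$ from those with independence number at most $N^\delta$.

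*Proof of Theorem 1.1, part 1.* At $a=(3\gamma-1)/(1-\gamma)$ we have $\frac{a+1}{a+3}=\gamma$ and $\frac{a}{a+3}=\frac{3\gamma-1}2$. So we can choose a slightly larger rational $a$, and then a small rational $\delta>0$, such that
$$\frac{a+1-\delta}{a+3}>\gamma\qquad\text{and}\qquad\frac{a+\delta}{a+3}<\frac{3\gamma-1}{2}+\epsilon. \tag{1}$$
Given an $N$-vertex graph, let $F$ consist of $h=\lceil N^a\rceil$ disjoint copies of it, with every edge repeated $N$ times. Apply the reduction with $k=h\lceil N^{1-\delta}\rceil$ and $n=hN^3$. This value of $n$ is large enough when $N\ge 3$.

In the first case $F$ has an independent set of size $k$, so $\mathrm{vol}_c\ge N^{a+1-\delta}$.

In the second case, take any $s=\lceil hN^\delta\rceil+h$ vertices of $F$. They include at least $h$ adjacent pairs, since deleting one vertex from each such pair leaves an independent set. They therefore span at least $hN\ge k$ edges. Lemma 2.1 gives $\mathrm{vol}=O(N^{a+\delta})$.

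Since $n=\Theta(N^{a+3})$, the claim follows from (1) for large $N$. ∎

### 2.3 A constant fraction of volunteers

Now $F$ can have only $O(k)$ edges. We use two published results.

*Constraint satisfaction (Chan [2], applied to the Hadamard predicate).* Let $K=2^j-1\ge3$ and $\eta>0$ be constants. Consider lists of Boolean constraints, each involving at most $K$ variables and having at most $K+1$ satisfying assignments to those variables. It is NP-hard to distinguish lists in which a $1-\eta$ fraction of the constraints can be satisfied from lists in which at most a $(K+1)2^{-K}+\eta$ fraction can.

*Ramanujan multigraphs [13, 3].* For fixed $d\ge3$ and any $\nu\ge1$, a $d$-regular bipartite Ramanujan multigraph with $\nu$ vertices per side can be constructed in deterministic time polynomial in $\nu$. By the expander mixing lemma, the number of edges between any $a$ left vertices and any $b$ right vertices is at least
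$$d\,ab/\nu-2\sqrt{d\,ab}. \tag{2}$$

*Proof of Theorem 1.1, part 2.* Let $K$ be the least number of the form $2^j-1$ that is at least $\log_2(1/\beta)$, and let $\eta=2^{-K}$. Given a list of $R$ constraints, set
$$d=\Big\lfloor\frac1{4\beta K(K+1)}\Big\rfloor,\qquad M=K(K+1)R .$$
For small $\beta$ we have $3\le d\le2^K$. By repeating the list we may assume $M\ge\sqrt d$. In the second case of Chan's theorem, no assignment satisfies more than $(K+2)2^{-K}R\le M/\sqrt d$ constraints.

**The multigraph.** The vertices of $F$ are the pairs consisting of a constraint and a satisfying assignment to its variables. For a variable $x$, let $V_x$ be the set of vertices that assign a value to $x$. We ignore variables with $V_x=\emptyset$. Note that $\sum_x|V_x|\le M$.

For each $x$, take a $d$-regular Ramanujan multigraph between two copies of $V_x$. Add to $F$ those of its edges whose left end sets $x=0$ and whose right end sets $x=1$. Then $F$ has at most $dM$ edges and no loops. Apply the reduction with $k=\lceil R/2\rceil$ and $n=2dM$. The choice of $d$ ensures that $k\ge\beta n$.

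**Completeness.** Suppose an assignment satisfies at least half of the constraints. The vertices that agree with it form an independent set of size at least $k$. So $\mathrm{vol}_c\ge\beta n$.

**Soundness.** Let $W$ be a set of $s=\lceil4M/\sqrt d\rceil$ vertices. Let $a_x$ and $b_x$ count the vertices of $W$ that set $x$ to 0 and to 1, respectively.

For every $x$, delete the smaller of these two groups. The surviving vertices agree with one assignment and belong to distinct constraints, so at most $M/\sqrt d$ survive. Hence
$$Y:=\sum_x\sqrt{a_xb_x}\ \ge\ \sum_x\min\{a_x,b_x\}\ \ge\ 3M/\sqrt d .$$
By (2) and the Cauchy–Schwarz inequality, the number of edges spanned by $W$ is at least
$$\sum_x\Big(\frac{d\,a_xb_x}{|V_x|}-2\sqrt{d\,a_xb_x}\Big)\ \ge\ \frac{dY^2}{M}-2\sqrt d\,Y\ \ge\ \sqrt d\,Y\ \ge\ 3M\ \ge\ k .$$
Lemma 2.1 now gives
$$\mathrm{vol}\le s+1\le 6M/\sqrt d=3n/d^{3/2}=O(\beta^{3/2}K^3)\cdot n .$$
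Since $K=O(\log(1/\beta))$, this proves the claim. ∎

## 3 From diffusion to pruning

We turn to Theorem 1.2. For seeds, restricting to connected activation sequences costs only a factor of two [6, Lemma 2.1]. For volunteers the loss can be linear.

**Pathological example.** Let $G$ be a path $v_1,\dots,v_n$ with $4\mid n$. Set $\theta(v_i)=i+1$ for odd $i>n/2$, and give all other nodes threshold $n$. If we seed those other nodes, the $n/4$ odd nodes beyond the middle activate from left to right.

In a connected sequence, all nodes activated before such a $v_i$ lie on one side of it, so $T(v_i)\le i<\theta(v_i)$. Thus $\mathrm{vol}\ge n/4$ while $\mathrm{vol}_c=1$.

The example is a chain of cut nodes. We will solve such chains directly and reduce everything else to a problem with one deadline.

**Removable sets and shadows.** Let $H$ be a connected graph with a root $\rho$. A node set $X$ is *removable* if $\rho\notin X$ and $H-X$ is connected. For $U\not\ni\rho$, the *shadow* $\mathrm{sh}_H(U)$ is the set of nodes of $H$ outside the component of $\rho$ in $H-U$. It is the smallest removable set containing $U$. We omit the subscript when $H=G$.

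**The pruning problem.** Given a root $\rho$ and an integer $1\le k\le n$, call the nodes of
$$A=\{v\ne\rho:\ \theta(v)\le n-k+1\}$$
*eligible*. Let $P(\rho,k)$ be the maximum of $|X\cap A|$ over removable sets $X$ with $|X|\le k$.

Any nested family of connected sets can be made prefixes of a connected activation sequence. In particular, we can activate such an $X$ last. This gives a solution of either version with at least $|X\cap A|$ volunteers.

**Chains.** A *chain* is a sequence $y_1,\dots,y_j$ of distinct non-root nodes with $y_{i+1}\in\mathrm{sh}(y_i)$ for all $i<j$. The shadows along a chain are nested, and $y_i\notin \mathrm{sh}(y_{i+1})$. A chain is *admissible*

- for $\mathrm{vol}$, if $\theta(y_i)\le n-|\mathrm{sh}(y_{i+1})|$ for all $i<j$;
- for $\mathrm{vol}_c$, if $\theta(y_i)\le n-|\mathrm{sh}(y_i)|+1$ for all $i\le j$.

An admissible chain gives a solution with at least $j$ volunteers. For $\mathrm{vol}$, seed all other nodes and activate the chain in order. The component of $y_i$ then contains $V\setminus\mathrm{sh}(y_{i+1})$, and the component of $y_j$ is $V$. For $\mathrm{vol}_c$, make the sets $V\setminus\mathrm{sh}(y_i)$ prefixes. In both cases, a longest admissible chain is a longest path in an acyclic digraph, so it can be found in polynomial time.

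Theorem 1.2 rests on the next two statements.

**Proposition 3.1.** *Given $\rho$ and $k$, a deterministic polynomial-time algorithm finds a removable set of size at most $k$ with at least $\lfloor P(\rho,k)\sqrt{k/n}/3000\rfloor$ eligible nodes.*

**Lemma 3.2.** *There is an absolute constant $c>0$ with the following property. Let $m$ be the optimum of either version, and let $\sigma=m^{3/2}/\sqrt n$. For some root $\rho$, either a chain admissible for that version has at least $c\sigma-1$ nodes, or $P(\rho,k)\sqrt{k/n}\ge c\sigma-1$ for some $k$.*

*Proof of Theorem 1.2.* For every $\rho$, compute a longest admissible chain, and run the algorithm of Proposition 3.1 for every $k$. Also take an arbitrary connected activation sequence, which has at least one volunteer. The best of these solutions has at least $\max\{1,\ c\sigma/3000-2\}=\Omega(\sigma)$ volunteers. ∎

We prove Proposition 3.1 in Section 4. For Lemma 3.2 we need a packing fact: disjoint sets of total size at most $x$, each of size at most $x/2$, can be merged into at most three groups of size at most $x/2$. Indeed, among any four groups, the two smallest can be merged. We also need the following lemma, proved in Appendix A.

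**Lemma 3.3 (Halving).** *Let $X$ be removable and let $W\subseteq X$. Either at least $|W|/2$ nodes of $W$ form a chain, or some removable set of size at most $|X|/2$ contains at least $|W|/12$ nodes of $W$.*

*Proof of Lemma 3.2.* Fix an optimal solution. For a volunteer $u$, let $C(u)$ be its active component just after it activates (for $\mathrm{vol}$), or the prefix ending at $u$ (for $\mathrm{vol}_c$). This set is connected, has at least $\theta(u)$ nodes, and contains no later volunteer.

**Case 1. At least $m/2$ volunteers have threshold at most $n/2$.** Let $\rho$ be a centroid of a spanning tree of $G$, and let $k=\lfloor n/2\rfloor$. Merge the branches at $\rho$ into at most three groups of size at most $k$. Each group is removable, and every non-root node with threshold at most $n/2$ is eligible. So $P(\rho,k)\ge(m/2-1)/3$. This suffices, because $k/n\ge1/3$ and $m\ge\sigma$.

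**Case 2. There are $m'>m/2$ volunteers with threshold above $n/2$.** List them as $u_1,\dots,u_{m'}$ in order of activation, and let $\rho=u_1$. The sets $C(u_i)$ pairwise intersect and active components only grow, so these sets are strictly increasing. Hence the numbers $p_i=n-|C(u_i)|+1$ are distinct positive integers. Also $\theta(u_i)\le n-p_i+1$.

At least $m'/2$ of the $p_i$ are at least $k_0=\lceil m'/2\rceil$. Since $\sum_{j\ge0}2^{-j/2}<4$, there is a $k=2^jk_0$ for which the number $b$ of indices with $p_i\in[k,2k)$ is at least $2^{-j/2}m'/8$. Then $k\le n$ and
$$b\ \ge\ b\sqrt{k/n}\ \ge\ \frac{m'}{8}\sqrt{k_0/n}\ =\ \Omega(\sigma). \tag{3}$$

Let $u$ be the earliest of these $b$ volunteers, and let $W$ consist of the other $b-1$. The set $X=V\setminus C(u)$ is removable, has fewer than $2k$ nodes, and contains $W$. Every node of $W$ is eligible for $(\rho,k)$. By Lemma 3.3, either $P(\rho,k)\ge(b-1)/12$, or at least $(b-1)/2$ nodes of $W$ form a chain $y_1,y_2,\dots$. By (3), it remains to check that such a chain is admissible.

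- For $\mathrm{vol}$: the connected set $C(y_{i+1})$ contains $\rho$ and $y_{i+1}$, so it contains $y_i$. Thus $y_i$ activates before $y_{i+1}$. Then $C(y_i)$ contains $\rho$ but not $y_{i+1}$, so it avoids $\mathrm{sh}(y_{i+1})$.
- For $\mathrm{vol}_c$: the prefix before $y_i$ is connected and contains $\rho$, so it avoids $\mathrm{sh}(y_i)$.

In each case the required inequality follows from $\theta(y_i)\le|C(y_i)|$. ∎

## 4 Pruning algorithm

Fix $\rho$ and $k$, and let $A$ be the eligible set. We show that a constant fraction of an optimal solution can be put into one of two forms, and we give a greedy procedure for each.

**Exposed sets.** A set $U\not\ni\rho$ is *exposed* in $H$ if each of its nodes has a neighbor outside $\mathrm{sh}_H(U)$.

**Cells.** Throughout, a node counts as its own ancestor and descendant. Take any spanning tree of $G$ rooted at $\rho$, and assign each node to its nearest ancestor in $A\cup\{\rho\}$. This partitions $V$ into connected *cells*, each with exactly one node of $A\cup\{\rho\}$. The *cell graph* is the simple graph obtained by contracting the cells, rooted at the cell of $\rho$.

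For a set $Y$ of cells, $|Y|$ is the number of cells, and the *weight* $\mathrm{wt}(Y)$ is the number of nodes of $G$ in them. If $Y$ is removable in the cell graph, its union is removable in $G$ and has $|Y|$ eligible nodes.

**Strands.** A *strand* of a rooted graph is a nonempty connected set that avoids the root and has at most two edges leaving it. A *free family* is a collection of disjoint, pairwise nonadjacent strands whose union is removable. Every member has a neighbor outside that union. So every subfamily is free, and in particular each member is removable.

**Lemma 4.1 (Structure).** *Let $P=P(\rho,k)$. At least one of the following holds.*

1. *$G$ has an exposed set $U\subseteq A$ with $|U|\ge P/30$ and $|\mathrm{sh}(U)|\le k$.*
2. *The cell graph has a free family with at least $P/9$ cells and total weight at most $k$.*

**Lemma 4.2.** *Suppose $G$ has an exposed set $U\subseteq A$ with $|U|=q$ and $|\mathrm{sh}(U)|\le k$. Given $q$, we can find in polynomial time a removable set of size at most $k$ with $\lfloor q\sqrt{k/n}/100\rfloor$ eligible nodes.*

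**Lemma 4.3.** *Suppose the cell graph has a free family with $q$ cells and total weight at most $k$. Given $q$, we can find in polynomial time a removable set of $G$ of size at most $k$ with at least $q/16$ eligible nodes.*

Proposition 3.1 follows by running both procedures for every $q\le n$ and keeping the best result. Lemma 4.1 is proved in Appendix B. We now prove the other two.

### 4.1 Competing with an exposed set

Let $t=\lfloor q\sqrt{k/n}/100\rfloor$. We may assume $t\ge1$. We will make $t$ deletions, each of size at most $w=k/t$.

Let $H$ be a connected induced subgraph of $G$ containing $\rho$. A *candidate* of $H$ is an eligible node $z$ of $H$ such that $\mathrm{sh}_H(z)$ has at most $w$ nodes and contains no other eligible node.

Deleting one candidate can destroy all the others, for instance when it is a hub that provides their only detours. We therefore make many attempts, and never choose the same node twice.

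> **Peel**
>
> 1. Set $B\gets\emptyset$. Make up to $n$ attempts, each consisting of steps 2–4.
> 2. Set $H\gets G$ and $Z\gets\emptyset$.
> 3. While $|Z|<t$ and $H$ has a candidate $z\notin B$: add $z$ to both $Z$ and $B$, and set $H\gets H-\mathrm{sh}_H(z)$.
> 4. If $|Z|=t$, return $V\setminus V(H)$.

Throughout an attempt we have $H=G-\mathrm{sh}(Z)$ and $\mathrm{sh}(Z)\cap A=Z$. A returned set is thus removable, has at most $tw=k$ nodes, and contains $t$ eligible nodes. To show that some attempt succeeds, we count candidates.

For $U$ exposed in $H$, we build a *$U$-tree* as follows. Take a spanning tree of $H-\mathrm{sh}_H(U)$, attach each node of $U$ to it by one edge, and extend the result to a spanning tree of $H$ rooted at $\rho$. In this tree, each node of $\mathrm{sh}_H(U)$ has exactly one ancestor in $U$, and all other nodes have none.

**Lemma 4.4.** *If $U\subseteq A$ is exposed in $H$, then $H$ has at least $|U|-|\mathrm{sh}_H(U)|/w$ candidates.*

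*Proof.* In a $U$-tree, the subtrees rooted at the nodes of $U$ partition $\mathrm{sh}_H(U)$. At most $|\mathrm{sh}_H(U)|/w$ of them have more than $w$ nodes. In each of the others, a deepest eligible node is a candidate, because the shadow of a node contains only its descendants. ∎

In the next lemma, the charges $e(v)$ are fixed before $Z$ is chosen. This is what lets us compare different attempts.

**Lemma 4.5 (Exchange lemma).** *Let $U\subseteq A$ be exposed in $G$. There are charges $e(v)\ge0$ with $\sum_{v\in V}e(v)\le|U|+n/w$ such that the following holds. For every $Z\subseteq A$ with $\mathrm{sh}(Z)\cap A=Z$, the number of candidates of $G-\mathrm{sh}(Z)$ is at least*
$$|U|-\frac{|\mathrm{sh}(U)|}{w}-4\sum_{z\in Z}\big(1+e(z)\big).$$

*Proof.* Fix a $U$-tree $\mathcal T$ of $G$. Ancestors and children refer to this tree.

**The charges.** Give each node $v$ a mass $\mu(v)$, equal to $1+1/w$ if $v\in U$ and to $1/w$ otherwise. Let $f(v)$ be the minimum of 1 and the total mass of the subtree of $v$. Define
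$$e(v)=\mu(v)+\sum_{v'\text{ child of }v}f(v')-f(v).$$
This is nonnegative because $x\mapsto\min\{1,x\}$ is subadditive and at most $x$. The sum of the charges telescopes to $\sum_v\mu(v)-f(\rho)\le|U|+n/w$. Since $f\le1$, we also have
$$\sum_{z\in Z}\ \sum_{v'\text{ child of }z}f(v')\ \le\ \Lambda:=\sum_{z\in Z}\big(1+e(z)\big). \tag{4}$$

**The pieces.** Let $H=G-\mathrm{sh}(Z)$. Every component of $\mathcal T-Z$ lies entirely inside $H$ or entirely outside it. Call those inside *pieces*. They partition $V(H)$, and they contain all of $U\setminus Z$ because $\mathrm{sh}(Z)\cap A=Z$.

The top node of a piece is either $\rho$ or a child of a node of $Z$. A piece is *minor* if its top node $v$ satisfies $v\ne\rho$ and $f(v)<1$. Otherwise it is *major*. A minor piece with top node $v$ has at most $wf(v)$ nodes, none of them in $U$.

Let $a+1$ be the number of major pieces, and let $b$ be the total number of nodes in minor pieces. By (4),
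$$a+b/w\le\Lambda. \tag{5}$$

**Reconnecting the major pieces.** Start with the piece of $\rho$. Repeatedly take a shortest path in $H$ from the major pieces reached so far to a new major piece. This gives $a$ paths, which we call *links*. Their ends lie in major pieces, and their interiors lie in minor pieces.

Obtain $U'$ from $U$ by discarding

- the nodes of $Z$,
- the top nodes of the major pieces, and
- all ancestors of the ends of the links.

The root is not in $U$, and each end has at most one ancestor in $U$. So $|U'|\ge|U|-|Z|-3a$.

For a major piece $Q$, let $Q^\circ$ be the set of its nodes that have no ancestor in $U'\cap Q$. This set avoids $U'$, and it is connected through the top node of $Q$. It contains the ends of links that lie in $Q$, the parent of every node of $U'\cap Q$, and all of $Q\setminus\mathrm{sh}(U)$.

The links avoid $U'$ as well. Hence all the sets $Q^\circ$ lie in the component of $\rho$ in $H-U'$. It follows that $U'$ is exposed in $H$ and that $|\mathrm{sh}_H(U')|\le|\mathrm{sh}(U)|+b$.

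By Lemma 4.4, the number of candidates of $H$ is at least
$$|U|-|\mathrm{sh}(U)|/w-\big(|Z|+3a+b/w\big).$$
The term in parentheses is at most $4\Lambda$, by (5) and $|Z|\le\Lambda$. ∎

*Proof of Lemma 4.2.* We have $t\le q/100$ and $t^2n/k\le q^2/10^4$. Let $J=\lfloor q/(4t)\rfloor$, so that $q/(5t)\le J\le n$.

Suppose the first $J$ attempts of Peel all fail. Their final sets $Z$ are disjoint, so one of them satisfies
$$\sum_{z\in Z}\big(1+e(z)\big)\ \le\ t+\frac{q+nt/k}{J}\ \le\ 6t+\frac{5t^2n}{kq}\ \le\ \frac q{16}.$$
By Lemma 4.5, this attempt ended with at least $q-t-q/4>q/4$ candidates. But at that time $|B|\le Jt\le q/4$. Some candidate was therefore outside $B$, and the attempt should have continued. This is a contradiction. ∎

### 4.2 Competing with a free family

*Proof of Lemma 4.3.* We work in the cell graph and assume $q\ge1$. The removable strands of a graph can be listed in polynomial time, by deleting every set of at most two edges and examining the components.

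First try each removable strand of weight at most $k$ on its own. This succeeds if some member of the family has at least $q/2$ cells, so assume that none does. Call a strand $Y$ *dense* if
$$\mathrm{wt}(Y)\le\min\{k/2,\ 4k|Y|/q\}.$$
At most one member has weight above $k/2$. The members that violate the second bound have fewer than $q/4$ cells in total. So the dense members form a free family $\mathcal Y$ with at least $q/4$ cells.

**The procedure.** Repeatedly delete a dense removable strand of the current graph, choosing one with the most cells. Stop when none exists or when the deleted weight reaches $k/2$.

The deleted set is removable and has weight at most $k$. If its weight reaches $k/2$, then it has at least $q/8$ cells, by density.

**The exchange.** For the other case, we maintain $\mathcal Y$ as a free family of the current graph $H$. Suppose the procedure deletes $Z$. Every member of $\mathcal Y$ was a possible choice, so it has at most $|Z|$ cells.

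Discard the members contained in $Z$, which have at most $|Z|$ cells in total. Also discard the members that meet both $Z$ and its complement. Each of these contains both ends of an edge leaving $Z$, so there are at most two.

The complement $C$ of the remaining members is connected and contains $Z$. Since at most two edges leave $Z$, the set $C\setminus Z$ has at most two components. If it has two, then some member is adjacent to both, because $H-Z$ is connected and the members are pairwise nonadjacent. Discard that member too. What remains is a free family of $H-Z$, and we have discarded at most $4|Z|$ cells.

If the procedure stops because no dense removable strand exists, then $\mathcal Y$ is empty. It has therefore deleted at least $q/16$ cells. ∎

## A Proof of Lemma 3.3 (Halving)

We may assume $W\ne\emptyset$. Let $\mathcal F$ be a forest consisting of one spanning tree for each component of $G[X]$, and let $z$ be a centroid of its largest tree. Every component of $\mathcal F-z$ has at most $|X|/2$ nodes.

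The nodes of $W$ that lie on every $\rho$–$z$ path of $G$ form a chain. If there are at least $|W|/2$ of them, we are done.

Otherwise, apply Menger's theorem in each block of $G$ between $\rho$ and $z$. This gives two $\rho$–$z$ paths whose common nodes lie on every $\rho$–$z$ path. More than $|W|/2$ nodes of $W$ miss at least one of the two. So one of them, say $\pi$, misses at least $|W|/4$ nodes of $W$.

The set $(V\setminus X)\cup\pi$ is connected. Each component of $\mathcal F-\pi$ has a neighbor in this set, since it is either adjacent to $\pi$ in $\mathcal F$ or a whole component of $G[X]$. Hence every union of these components is removable.

Since $z\in\pi$, each of these components has at most $|X|/2$ nodes. Merge them into at most three groups of size at most $|X|/2$. One group contains at least $|W|/12$ nodes of $W$. ∎

## B Proof of Lemma 4.1 (Structure)

We treat nodes of high and low degree separately. In the next two lemmas, $H$ is a connected simple rooted graph and $X$ is a nonempty removable set.

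**Lemma B.1.** *If $x$ nodes of $X$ have degree at least 3 in $H$, then $X$ contains an exposed set of size at least $x/10$.*

*Proof.* Contract $V(H)\setminus X$ to a root $\hat\rho$ and remove loops and duplicate edges. Take a spanning tree of this graph with the largest number $\lambda$ of non-root leaves. These leaves form an exposed set of $H$.

Call a node *special* if it is $\hat\rho$ or its tree degree is not 2. There are at most $2\lambda$ special non-root nodes. Each is the lower end of one tree path whose ends are special and whose interior is not, and these paths cover the tree. Counting the lower end and at most four interior nodes of each path, we find that at most $10\lambda$ non-root nodes are within tree distance 2 of a special node.

Let $v$ be any other node of $X$. It suffices to show that $v$ has degree 2 in $H$. Suppose the contracted graph has a non-tree edge $vy$, and let $v,v_1,v_2$ be the first three nodes of the tree path from $v$ to $y$. Add $vy$ to the tree and delete $v_1v_2$. Then $v_1$ becomes a leaf.

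If $y=v_2$, no leaf is lost. Otherwise $v_2$ also becomes a leaf, and only $y$ can stop being one. Either way $\lambda$ increases, which is a contradiction. So $v$ has only its two tree neighbors. Neither is $\hat\rho$, and hence $v$ has degree 2 in $H$. ∎

**Lemma B.2.** *If $x$ nodes of $X$ have degree at most 2 in $H$, then some free family inside $X$ covers at least $x/3$ nodes.*

*Proof.* Among all families of disjoint strands inside $X$, choose one that covers the most nodes and, subject to that, has the fewest members. It covers at least $x$ nodes, since a single node of degree at most 2 is a strand. Its members are pairwise nonadjacent, since the union of two disjoint adjacent strands is a strand.

Form a multigraph $\hat H$ as follows. Contract $V(H)\setminus X$ to a node $\hat\rho$. Delete each member that has one leaving edge. Replace each member that has two leaving edges by a single edge, possibly a loop, between their outer ends.

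We claim that every cut of $\hat H$ has at least three edges. If not, some nonempty set $Q\not\ni\hat\rho$ has at most two leaving edges. Passing to a component, we may take $Q$ connected. Then $Q$, together with all the members adjacent to it, is a strand of $H$ inside $X$. Using this strand in place of those members covers more nodes, which is a contradiction.

We finish with Jaeger's argument [9]. Every $2j$-edge-connected multigraph has $j$ edge-disjoint spanning trees [14, 16]. Applying this to $\hat H$ with its edges doubled gives three spanning trees of $\hat H$ such that no edge lies in all three. If $\hat H$ is a single node, all three trees are trivial.

For each tree, the members that are not used as edges of that tree form a free family. Every member belongs to at least one of these three families. So one of them covers at least $x/3$ nodes. ∎

*Proof of Lemma 4.1.* We may assume $P\ge1$. Let $X^*$ be a removable set with at most $k$ nodes, of which $P$ are eligible. Every $U\subseteq X^*$ has $\mathrm{sh}(U)\subseteq X^*$, and hence $|\mathrm{sh}(U)|\le k$.

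Let $X$ be the set of cells contained in $X^*$. It has weight at most $k$. It is removable in the cell graph, because the other cells are exactly those that meet the connected set $V\setminus X^*$. One of the following cases applies.

**Case 1. At least $P/3$ nodes of $X^*\cap A$ lie in cells outside $X$.** Let $U$ be the set of these nodes. The cell of each $u\in U$ is connected, meets $V\setminus X^*$, and contains no other node of $U$. A path inside this cell from $V\setminus X^*$ to $u$ shows that $u$ has a neighbor outside $\mathrm{sh}(U)$. So $U$ is exposed, and item 1 holds.

**Case 2. At least $P/3$ cells of $X$ have degree at least 3.** By Lemma B.1, $X$ contains an exposed set of at least $P/30$ cells. Let $U$ consist of their eligible nodes. Each of these cells is connected, contains exactly one node of $U$, and is adjacent to a cell lying in the component of $\rho$ in $G-U$. As in Case 1, $U$ is exposed, and item 1 holds.

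**Case 3. At least $P/3$ cells of $X$ have degree at most 2.** Lemma B.2 gives a free family inside $X$ with at least $P/9$ cells. Its weight is at most $k$, so item 2 holds. ∎
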